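# Limits of equidistant moment collocation for ensemble controllable systems and integral equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment collocation computes an open-loop input for a family of linear systems by steering finitely many of its members exactly. This paper determines which convergence rates can be guaranteed for equidistant parameters of spacing $1/N$, in the worst case over targets satisfying the usual source condition. For integral equations with a Lipschitz continuous reproducing kernel, only $O(\varepsilon^{-3/2})$ values of $N$ miss the accuracy $\varepsilon$, and there is such a kernel whose error is at least $cN^{-2/3}$ for every $N$. This disproves the order $3/4$ stated earlier for these kernels. For time-invariant ensembles with $C^1$ coefficients, the order $2/3$ is replaced by $3/2$, up to factors $N^{o(1)}$. For uniformly ensemble controllable systems with analytic drift, Lipschitz input matrix and $m\ge2$ inputs, the threshold for convergence along a subsequence is the fractional iterate of order $1/(m-1)$ of the exponential function. For three inputs it is half-exponential.

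## 1 Introduction

Ensemble control asks for one input that steers all members of a parameter-dependent family of systems close to prescribed targets. For linear families, conditions for the existence of such inputs can be found in [8, 13]. Inputs can be computed from the singular system of the reachability operator [13], by convex projections [14], or from Legendre expansions [16].

Schönlein [17] proposed to use moment collocation. One selects finitely many parameters, called moments, and takes the minimum-energy input that steers the corresponding systems exactly. For integral equations of the first kind, Nashed and Wahba [15] had analyzed this method under differentiability assumptions on the reproducing kernel $Q$. Theorem 3.1(b) of [17] assumes only a source condition and Lipschitz continuity of $Q$, and states an input error of order $3/4$ in the mesh width. The remark following it extends the statement to all continuous integral kernels with Lipschitz $Q$. Theorem 3.2 of [17] deduces that $O(\varepsilon^{-2})$ equidistant moments give terminal accuracy $\varepsilon$ for $C^1$ ensembles.

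Sharp rates are known when the reproducing kernel Hilbert space is a Sobolev space, cf. [18]. They are also known when the nodes may be adapted to the kernel: the theorem of Dolbeault, Krieg and Ullrich [9] then gives order $1$ for Lipschitz $Q$. Neither result determines what equidistant moments achieve under the hypotheses of [17]. The error need not decrease with $N$, so one has to distinguish between bounds for every $N$, for almost every $N$, and for infinitely many $N$. We prove the following for the worst-case input error.

* For kernels with Lipschitz $Q$, the best order valid for every $N$ is $1/2$. Every order below $2/3$ holds for almost every $N$, and no order above $2/3$ can be guaranteed even along a subsequence. We find the corresponding orders for every smoothness $\alpha\ge1/2$ of the kernel.
* For time-invariant ensembles with $C^1$ coefficients, these two orders are $1$ and $3/2$. Both are sharp for two inputs.
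* Suppose in addition that the ensemble is uniformly ensemble controllable, has analytic drift and has $m\geq2$ inputs. Then the error is infinitely often at most $1/\exp_a(N)$ for each $0<a<1/(m-1)$, where $\exp_a$ is the $a$-th iterate of the exponential function. This fails for $a>1/(m-1)$, even for a scalar system with drift $\theta$ and a $C^\infty$ input matrix.

The upper bounds valid for every $N$ are elementary. The other statements are, to our knowledge, new.

Several ingredients come from earlier work. Averaging over the number of nodes goes back to Bakhvalov [3] and is used for lattice rules in [5, 12]. There the function is fixed before the number of nodes is drawn, whereas here the worst target is chosen afterwards. Lower bounds from two aliased frequencies appear in [4]. Normalization by a regularized covariance operator is familiar from [2]. Our last example is modelled on Khintchine's singular systems in Diophantine approximation [11].

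Section 2 introduces the error measures. Section 3 treats general kernels, and Section 4 treats time-invariant ensembles.

## 2 Problem statement and error measures

Let $\mathbf P=[0,1]$, fix $T>0$, and put $H=L^2([0,T],\mathbb R^m)$. For a continuous kernel $K$ with values in $\mathbb R^{n\times m}$, let

$$
\mathcal Ru(\theta)=\int_0^TK(\theta,s)u(s)\,ds,\qquad Q(\theta,\eta)=\int_0^TK(\theta,s)K(\eta,s)^{\mathsf T}ds .
$$

We regard $\mathcal R$ as an operator from $H$ to $L^2(\mathbf P,\mathbb R^n)$. The time-invariant ensemble

$$
\partial_tx(t,\theta)=A(\theta)x(t,\theta)+B(\theta)u(t),\qquad x(0,\theta)=0, \tag{2.1}
$$

has the kernel $K(\theta,s)=e^{A(\theta)(T-s)}B(\theta)$. It is *uniformly ensemble controllable* if the range of $\mathcal R$ is dense in $C(\mathbf P,\mathbb R^n)$. A general kernel belongs to the time-varying ensemble $\partial_tx=K(\theta,t)u(t)$.

We use the $N+1$ moments $X_N=\{0,\frac1N,\dots,1\}$ and set

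$$
Z_N=\{u\in H:\ \mathcal Ru=0\text{ on }X_N\}.
$$

Let $P_N$ be the orthogonal projection onto $Z_N$. As in [15, 17], the target satisfies the source condition $f=\mathcal R\mathcal R^*g$ with $g\in L^2$. The minimum-norm solution of $\mathcal Ru=f$ is then $\mathcal R^*g$. The collocation input $u_N$ is the minimum-norm solution of $\mathcal Ru=f$ on $X_N$, so $\mathcal R^*g-u_N=P_N\mathcal R^*g$. The worst-case input error and terminal error are

$$
e_N=\sup_{\|g\|_2\le1}\|u_N-\mathcal R^*g\|,\qquad E_N=\sup_{\|g\|_2\le1}\|\mathcal Ru_N-f\|_\infty .
$$

The worst $g$ may depend on $N$. Taking adjoints gives

$$
e_N=\sup\{\|\mathcal Ru\|_2:\ u\in Z_N,\ \|u\|\le1\}. \tag{2.2}
$$

Put $\mu_N(\theta)=\sup\{|\mathcal Ru(\theta)|:u\in Z_N,\ \|u\|\le1\}$. Since $f-\mathcal Ru_N=(\mathcal RP_N)(\mathcal RP_N)^*g$, we have

$$
e_N\le\|\mu_N\|_\infty,\qquad e_N^2\le E_N\le\|\mu_N\|_\infty\,e_N. \tag{2.3}
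$$

The positive constants $c,C$ may change from line to line. They may depend on the kernel, but not on $N$ or $\varepsilon$. "Almost every $N$" means all $N$ outside a set of natural density zero. In all examples $T=1$.

## 3 Moment collocation for general kernels

We view each row of $K$ as a map $k:\mathbf P\to H$. The corresponding component of $\mathcal Ru$ is $\langle k(\cdot),u\rangle$.

**Definition 3.1.** Let $\alpha>0$ and $r=\lfloor\alpha\rfloor+1$. The kernel has *smoothness $\alpha$* if for each row $k$ and each $0<h\le1$ there is $k_h\in C^r(\mathbf P,H)$ with

$$
\|k-k_h\|_\infty\le Ch^\alpha,\qquad \|k_h\|_{C^r}\le Ch^{\alpha-r}. \tag{3.1}
$$

This is the usual Hölder–Zygmund condition. For $\alpha\le1$, mollification shows that it holds if the rows are $\alpha$-Hölder. The $i$-th row satisfies

$$
\|k(\theta)-k(\eta)\|^2=Q_{ii}(\theta,\theta)-2Q_{ii}(\theta,\eta)+Q_{ii}(\eta,\eta).
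$$

Hence a kernel with Lipschitz $Q$ has smoothness $1/2$.

We first pass to periodic functions. Let $V_J$ be the de la Vallée Poussin operator on $1$-periodic functions. Its Fourier multiplier takes values in $[0,1]$, equals $1$ for $|j|\le J$ and vanishes for $|j|\ge2J$. Fourier coefficients are taken in the complexified space.

**Lemma 3.1.** *Let $k$ satisfy (3.1). There is a continuous $1$-periodic map $\tilde k:\mathbb R\to H$ with*

$$
\|\tilde k-V_J\tilde k\|_\infty\le C_0J^{-\alpha}\qquad(J\ge1) \tag{3.2}
$$

*and the following properties. For all $u\in H$, one has $\|\langle k,u\rangle\|_2^2\le3\|\langle\tilde k,u\rangle\|_2^2$. If $\langle k,u\rangle$ vanishes on $X_N$, then $\langle\tilde k,u\rangle$ vanishes on $\frac1{3N}\mathbb Z$. For every closed subspace $H'\subset H$,*

$$
\sup_t\operatorname{dist}(\tilde k(t),H')\le C\sup_\theta\operatorname{dist}(k(\theta),H').
$$

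*Proof.* We use Hestenes' reflection [10] with integer dilations. Choose $c_1,\dots,c_{r+1}$ with $\sum_jc_j(-j)^i=1$ for $0\le i\le r$. For $0<y<1/(r+1)$, put

$$
k(-y)=\sum_jc_jk(jy),\qquad k(1+y)=\sum_jc_jk(1-jy).
$$

Multiply by a smooth cutoff that equals $1$ on $\mathbf P$ and has compact support in the enlarged interval. Substitute $\theta=3t-1$, $0\le t\le1$, and extend periodically.

This operation is linear and bounded in both $C^0$ and $C^r$. So (3.1) with $h=1/J$ and Jackson's theorem give (3.2). The dilations preserve $\frac1N\mathbb Z$, which gives the statement on zeros. The two remaining inequalities follow directly from the formulas. ∎

Next we need two estimates for sums over the grid size.

**Lemma 3.2.** *Let $\xi$ be a continuous $1$-periodic function with values in a Hilbert space, and let $d,L,J$ be positive integers. The following bounds hold with an absolute constant $C$.*

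*(a) One has*

$$
\sum_{M\ge1}\sum_{|j|\le d}\Big\|\sum_{1\le|l|\le L}\hat\xi(lM-j)\Big\|^2\le C\big(d\log(2L)+L^2\big)\|\xi\|_\infty^2 .
$$

*(b) If $\xi$ is a trigonometric polynomial of degree at most $J$, then*

$$
\sum_{M\ge1}\sum_{1\le|l|\le L}\|\hat\xi(lM)\|\le CJ^{1/2}(\log 2L)^{3/2}\|\xi\|_2 .
$$

*Proof.* (a) Let $G_d\ge0$ be the Fejér kernel with coefficients $(1-|j|/(2d))_+$. It has integral $1$, and its coefficients are at least $1/2$ for $|j|\le d$. Restrict the sum to $M\le Y$ and majorize it using the weights $4\hat G_Y(M)\hat G_d(j)$, $M,j\in\mathbb Z$. Expanding the square gives the bound

$$
4\|\xi\|_\infty^2\sum_{1\le |l|,|l'|\le L}\int_0^1\!\!\int_0^1G_d(y-z)\,G_Y(ly-l'z)\,dy\,dz .
$$

Substitute $y=z+x$. If $l\ne l'$, integrating first in $z$ shows that the double integral equals $1$. If $l=l'$, it equals

$$
\sum_{M\in\mathbb Z}\hat G_Y(M)\hat G_d(lM)\le1+4d/|l|.
$$

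Sum over $l,l'$ and let $Y\to\infty$.

(b) Let $\tau(\nu)$ be the number of divisors of $\nu$ in $[1,L]$. The left side equals $\sum_{0<|\nu|\le J}\tau(\nu)\|\hat\xi(\nu)\|$. Moreover,

$$
\sum_{\nu=1}^J\tau(\nu)^2\le J\sum_{l,l'=1}^{L}\frac1{\operatorname{lcm}(l,l')}\le J(1+\log L)^3 .
$$

Now apply Cauchy–Schwarz and Parseval. ∎

Fix $\tilde k$ as in Lemma 3.1 and $0<\varepsilon\le1/2$. Call $M\geq1$ *bad* if there is $u$ with $\|u\|\le1$ such that $\langle\tilde k,u\rangle$ vanishes on $\frac1M\mathbb Z$ and has $L^2$-norm greater than $\varepsilon$. If $e_N>\sqrt{3n}\,\varepsilon$, then $3N$ is bad for one of the $n$ rows. It therefore suffices to count bad integers. Define

$$
S=\int_0^1\tilde k(t)\otimes\tilde k(t)\,dt,\qquad \psi=(S+\varepsilon^2)^{-1/2}\tilde k .
$$

Then

$$
\|\langle\psi,v\rangle\|_2\le\|v\|\quad(v\in H),\qquad \|\psi-V_J\psi\|_\infty\le C_0J^{-\alpha}/\varepsilon. \tag{3.3}
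$$

Let $N_0$ be a positive integer, to be chosen later. Put $J_i=2^iN_0$, and let $i_*$ be the least $i\geq0$ with $C_0J_i^{-\alpha}\le\varepsilon/10$. For $i\geq1$ set

$$
\xi_i=(V_{J_i}-V_{J_{i-1}})\psi,\qquad \chi_i=(V_{J_i}+V_{J_{i-1}})\psi .
$$

For a trigonometric polynomial $p$, write

$$
\Delta_Mp=\frac1M\sum_{a=1}^Mp(a/M)-\int_0^1p=\sum_{l\ne0}\hat p(lM).
$$

**Lemma 3.3.** *For every bad $M>4N_0$ there is a unit vector $v\in H$ with*

$$
\sum_{i=1}^{i_*}\big|\Delta_M\big(\langle\xi_i,v\rangle\langle\chi_i,v\rangle\big)\big|\ge\frac13 .
$$

*Proof.* Take $u$ as in the definition of a bad integer, and normalize $(S+\varepsilon^2)^{1/2}u$ to obtain $v$. The function $\varphi=\langle\psi,v\rangle$ vanishes on $\frac1M\mathbb Z$, and

$$
\|\varphi\|_2^2=\frac{\langle Su,u\rangle}{\langle Su,u\rangle+\varepsilon^2\|u\|^2}>\frac12 .
$$

Let $\varphi_i=V_{J_i}\varphi$. By (3.3), $\|\varphi-\varphi_{i_*}\|_\infty\le1/10$. Hence

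$$
|\Delta_M\varphi_{i_*}^2|\ge(2^{-1/2}-0.1)^2-0.01>1/3.
$$

On the other hand, $\Delta_M\varphi_0^2=0$ because $\varphi_0^2$ has degree less than $M$. The claim follows from $\varphi_i^2-\varphi_{i-1}^2=\langle\xi_i,v\rangle\langle\chi_i,v\rangle$. ∎

We can now state the convergence result. Put

$$
\gamma=\frac{(2\alpha+1)^2}{4\alpha+4}=\alpha+\frac1{4\alpha+4}.
$$

Thus $\gamma=2/3$ for $\alpha=1/2$.

**Theorem 3.1.** *Let the kernel have smoothness $\alpha\ge1/2$.*

*(a) For every $N$, one has $e_N\le\|\mu_N\|_\infty\le CN^{-\alpha}$.*

*(b) For $0<\varepsilon\le1/2$, one has*

$$
\#\{N\ge1:\ e_N>\varepsilon\}\le C\varepsilon^{-1/\gamma}.
$$

*In particular, if $w_N\to\infty$, then $e_N\le w_NN^{-\gamma}$ for almost every $N$.*

*Proof.* (a) We may assume $N\ge r$. Interpolate a row $k$ at $r$ consecutive moments nearest to $\theta$ by a polynomial of degree less than $r$. By (3.1) with $h=1/N$, the error at $\theta$ is at most $CN^{-\alpha}$. The values of the interpolant are orthogonal to $Z_N$, which gives the claim.

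(b) It suffices to treat small $\varepsilon$. Choose

$$
D=\lceil\varepsilon^{-2/(2\alpha+1)}\rceil,\qquad N_0=\lceil\varepsilon^{-1/\gamma}\rceil,\qquad D_i=\lceil2^{i/2}D\rceil .
$$

Then

$$
\varepsilon^{-2}N_0^{-2\alpha}\asymp N_0/D\asymp D^{1/(2\alpha+1)}.
$$

In particular, $2D_i\le J_i$ for small $\varepsilon$. Minimality of $i_*$ gives $2^{2\alpha i_*}\le CD^{1/(2\alpha+1)}$. Since $\alpha\ge1/2$, it follows that

$$
4^{i_*}\le CD. \tag{3.4}
$$

Split $\chi_i=2V_{D_i}\psi+\zeta_i$. From (3.3) and $\alpha\geq1/2$ we get

$$
\|\xi_i\|_\infty^2\le C2^{-i}N_0/D,\qquad \|\zeta_i\|_\infty^2\le C2^{-i/2}D. \tag{3.5}
$$

For $M>4N_0$ and $1\le i\le i_*$, define

$$
x_i(M)^2=\sum_{|j|\le2D_i}\Big\|\sum_{l\ne0}\hat\xi_i(lM-j)\Big\|^2,\qquad y_i(M)=\|\Delta_M(\xi_i\otimes\zeta_i)\|_{H\otimes H}.
$$

For a unit vector $v$, the function $\langle V_{D_i}\psi,v\rangle$ has degree at most $2D_i$ and $L^2$-norm at most $1$. By Lemma 3.3 and Cauchy–Schwarz, every bad $M>4N_0$ therefore satisfies

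$$
2\sum_ix_i(M)+\sum_iy_i(M)\ge\frac13 . \tag{3.6}
$$

Both $\xi_i$ and $\zeta_i$ have degree at most $2J_i$. Hence only indices $|l|\le2^i$ contribute to $x_i(M)$ and $y_i(M)$. Lemma 3.2, together with (3.4) and (3.5), yields

$$
\sum_{M>4N_0}x_i(M)^2\le C(iD_i+4^i)\,2^{-i}N_0/D\le Ci\,2^{-i/2}N_0
$$

and

$$
\sum_{M>4N_0}y_i(M)\le CJ_i^{1/2}i^{3/2}\|\xi_i\|_\infty\|\zeta_i\|_\infty\le Ci^{3/2}2^{-i/4}N_0 .
$$

Summing over $i$, with Minkowski's inequality in the first case, gives

$$
\sum_{M>4N_0}\Big(\sum_ix_i(M)\Big)^2\le CN_0,\qquad \sum_{M>4N_0}\sum_iy_i(M)\le CN_0.
$$

So (3.6) holds for at most $CN_0$ integers, which proves the counting bound.

Finally, fix $W>0$ and let $Y$ be large. At most $CW^{-1/\gamma}Y$ integers $N$ satisfy $e_N>WY^{-\gamma}$. Apart from a bounded number, all $N\le Y$ with $e_N>w_NN^{-\gamma}$ are among them. Letting $Y\to\infty$ and then $W\to\infty$ proves the last assertion. ∎

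To show that both parts are sharp we use two classical theorems.

* (Paley–Zygmund, [19, Ch. V, §8].) If $c_\nu\ge0$ and $\sum_{\nu\geq1} c_\nu(\log\nu)^2<\infty$, then $\sum\pm\sqrt{c_\nu}\cos2\pi\nu x$ converges uniformly for almost all choices of signs.
* (Arkhipov–Oskolkov [1].) The sums $\sum_{1\le|j|\le J}e^{2\pi ip(j)}/j$ are bounded uniformly in $J$ and in all real polynomials $p$ of bounded degree.

**Theorem 3.2.** *Let $\alpha\ge1/2$ and let $\eta_N\to0$ be positive. There is a continuous kernel of smoothness $\alpha$, with $n=1$, $m=2$ and range dense in $C(\mathbf P)$, that has the following properties.*

*(a) For every $N$, one has $e_N\ge cN^{-\gamma}$.*

*(b) For the fixed source $g\equiv1$, one has $\|u_N-\mathcal R^*g\|\ge\eta_NN^{-\alpha}$ for infinitely many $N$.*

*(c) If $\alpha=1/2$, then $Q$ is Lipschitz continuous.*

*Proof.* Let $\omega_j=\lfloor j^{2\alpha+2}\rfloor$, and choose $M_1<M_2<\cdots$ with $\eta_{M_j}\le2^{-j}$. Put $c_0=1$ and, for $\nu\ge1$,

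$$
c_{\pm\nu}=\nu^{-2\alpha}\Big(\frac1\nu+\sum_{j:\,\omega_j=\nu}\frac1j+\sum_{j:\,M_j=\nu}2^{-j}\Big).
$$

Then $\sum_{Y\le\nu<2Y}c_\nu\le CY^{-2\alpha}$ for $Y\geq1$. By the Paley–Zygmund theorem there is a continuous, real, even, $1$-periodic function $\kappa$ with $\hat\kappa(\nu)^2=c_\nu$. Set

$$
K(\theta,s)=(\kappa(\theta-s),\ \theta),\qquad\text{so that}\qquad Q(\theta,\eta)=\theta\eta+\sum_\nu c_\nu e^{2\pi i\nu(\theta-\eta)}.
$$

Truncating $\kappa$ at frequency $1/h$ gives (3.1), by Parseval's identity. The range contains $\theta$ and all trigonometric polynomials, so it is dense.

(a) Choose $j$ with $\omega_{j-1}\le N<\omega_j$, and put $\nu=\omega_j-N$. Then $1\le\nu\le Cj^{2\alpha+1}$. The function

$$
\cos2\pi\omega_j\theta-\cos2\pi\nu\theta
$$

vanishes on $X_N$ and has $L^2$-norm $1$. It equals $\mathcal Ru$ for an input with

$$
\|u\|^2=\tfrac12\big(c_{\omega_j}^{-1}+c_\nu^{-1}\big)\le Cj^{(2\alpha+1)^2}\le CN^{2\gamma}.
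$$

Now apply (2.2).

(b) For $N=M_j$, the function $1-\cos2\pi N\theta$ equals $\mathcal Ru$ with $u\in Z_N$ and $\|u\|^2\le2^{j+1}N^{2\alpha}$. Since $\langle u,\mathcal R^*g\rangle=1$, we get $\|P_N\mathcal R^*g\|\ge2^{-j}N^{-\alpha}$.

(c) Here $\omega_j=j^3$. Differentiating the three parts of the cosine series termwise gives, up to a constant factor,

$$
\sum_\nu\frac{\sin2\pi\nu x}{\nu},\qquad\sum_j\frac{\sin2\pi j^3x}{j},\qquad\sum_j2^{-j}\sin2\pi M_jx .
$$

All three have uniformly bounded partial sums, the first two by the Arkhipov–Oskolkov theorem. Hence $Q$ is Lipschitz. ∎

For $\alpha=1/2$, this kernel violates the bound of order $3/4$ stated in [17] for general kernels, and it does so for every large $N$. The gap in the proof there is the replacement of an integral over $\mathbf P\times\mathbf P$ by the sum over the diagonal mesh squares. For time-invariant $C^1$ ensembles the order $3/4$ does hold, since the next section gives order $1$.

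## 4 Time-invariant ensembles

We now consider (2.1). Let $b_1,\dots,b_m$ be the columns of $B$, and put

$$
F_u(z)=\int_0^Te^{z(T-s)}u(s)\,ds .
$$

This function is entire, and

$$
\mathcal Ru(\theta)=\sum_{j=1}^mF_{u,j}(A(\theta))\,b_j(\theta). \tag{4.1}
$$

In all examples below, $n=1$, the drift $A$ is an increasing homeomorphism of $[0,1]$, and the first entry of $B$ is $1$. Such pairs are uniformly ensemble controllable. Indeed, a measure annihilating the range annihilates $e^{tA}$ for $0\le t\le1$. It then annihilates all powers of $A$, and so it is zero.

**Lemma 4.1.** *Let $T=1$ and $d\ge1$. There is an entire function $W_d$ with $1\le W_d\le e$ on $[0,1]$ and the following property. For every real polynomial $p$ of degree at most $d$, some scalar input $u$ satisfies*

$$
F_u=pW_d,\qquad\|u\|\le(2d)^{Cd}\max_{[0,1]}|p| .
$$

*Proof.* Let $w$ be the multiple of $(s(1-s))^d$ with integral $1$, so that $\|w\|_\infty\le2d+1$. Put $W_d=F_w$ and $u=p(\partial_s)w$. Integration by parts gives $F_u=pW_d$. Markov's inequality $\|q'\|_\infty\le2(\deg q)^2\|q\|_\infty$ on $[0,1]$ bounds the coefficients of $p$ and the derivatives of $w$, which gives the estimate. ∎

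### 4.1 Algebraic rates

**Theorem 4.1.**

*(a) Let $A$ and $B$ be Lipschitz. Then $e_N\le C/N$ and $E_N\le C/N^2$ for every $N$. For $0<\varepsilon\le1/2$,*

$$
\#\{N\geq1:\ e_N>\varepsilon\}\le C\varepsilon^{-2/3}\big(\log(1/\varepsilon)\big)^{1/3}.
$$

*In particular, for each $\beta<3/2$ one has $e_N\le N^{-\beta}$ for almost every $N$.*

*(b) Let $\eta_N\to0$ be positive. There is a uniformly ensemble controllable $C^1$ pair with $n=1$, $m=2$ and $A(\theta)=\theta$ such that $e_N\ge\eta_N/N$ and $E_N\ge\eta_N^2/N^2$ for infinitely many $N$.*

*(c) There is a uniformly ensemble controllable $C^1$ pair with $n=1$ and $m=2$ such that $e_N\ge N^{-3/2-o(1)}$ as $N\to\infty$.*

*Proof.* (a) The kernel has smoothness $1$, so the first two bounds follow from Theorem 3.1(a) and (2.3).

For the count we use the notation of Lemma 3.3. By Taylor expansion in $s$, each row of $K$ stays within distance $C2^{-d}$ of the $md$-dimensional space of polynomial inputs of degree less than $d$. By Lemma 3.1, the same is true of $\tilde k$. So the eigenvalues of $S$ after the first $md$ sum to at most $C4^{-d}$. Taking $d=\lceil\log_2(1/\varepsilon)\rceil$ gives

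$$
\|\psi\|_2^2=\operatorname{tr}\big(S(S+\varepsilon^2)^{-1}\big)\le md+C4^{-d}\varepsilon^{-2}\le C\log(1/\varepsilon).
$$

Thus $\|\xi_i\otimes\chi_i\|_2\le CJ_i^{-1}\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$. By Lemmas 3.3 and 3.2(b), the number of bad integers is at most

$$
4N_0+3\sum_{i\geq1}\sum_{M>4N_0}\|\Delta_M(\xi_i\otimes\chi_i)\|\le4N_0+CN_0^{-1/2}\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}.
$$

Choose $N_0=\lceil(\varepsilon^{-2}\log(1/\varepsilon))^{1/3}\rceil$. The density statement follows as in Theorem 3.1.

(b) Take $B=(1,b)$ with $b\in C^1(\mathbf P)$. The vectors $K(\theta,\cdot)$, $\theta\in X_N$, are linearly independent and depend continuously on $b$. Therefore $P_N$ and $e_N$ depend continuously on $b$, and the sets

$$
O_j=\{b\in C^1:\ e_N>\eta_N/N\text{ for some }N\ge j\}
$$

are open.

Given a polynomial $p$ and $t>0$, put $b=p+tN^{-1}\sin\pi N\theta$. Then $\|b-p\|_{C^1}\le(1+\pi)t$. Lemma 4.1 gives an input, depending only on $p$, with $\mathcal Ru=(b-p)W_d$. This input lies in $Z_N$, so $e_N\ge c_pt/N>\eta_N/N$ for large $N$. Hence each $O_j$ is dense. Baire's theorem and (2.3) finish the proof.

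(c) We make the drift so flat on certain intervals that a rational function of $A$ of degree two becomes a bump between the moments.

For $j\ge2$, let $N_j=2^{j^2}$ and

$$
I_j=\Big(\frac1j,\ \frac1j+\frac1{jN_j}\Big).
$$

These intervals are disjoint, and $I_j\cap X_N=\emptyset$ for $N\le N_j$. Let $\theta_j$ be the midpoint of $I_j$, let $h_j$ be its half-length, and put $z_j=\theta_j^2$.

Set $A(\theta)=\theta^2$ outside the intervals $I_j$. For a small $\delta_j\in(0,1)$, to be chosen below, set

$$
A(\theta)=z_j+\delta_j\tan\big(\pi(\theta-\theta_j)/h_j\big)
$$

on the maximal interval $I_j'$ around $\theta_j$ where this expression has derivative at most $1/j$. For small $\delta_j$, the half-length of $I_j'$ lies between $h_j/4$ and $h_j/2$. The oscillation of $A$ on $I_j'$ tends to $0$ with $\delta_j$. The mean slope required on each component of $I_j\setminus I_j'$ is therefore comparable to $1/j$. So we can join the pieces in a $C^1$ manner with $0<A'\le C/j$ on $I_j$. The resulting function $A$ is strictly increasing and belongs to $C^1(\mathbf P)$.

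Put $t_j=h_j/j^3$ and

$$
r_j(z)=\frac{t_j\delta_j^2}{(z-z_j)^2+\delta_j^2},\qquad\beta_j=r_j(A),\qquad B=\Big(1,\ \sum_{j\ge2}\beta_j\Big).
$$

We have $\beta_j=t_j\cos^2\vartheta_j$ with $\vartheta_j=\arctan((A-z_j)/\delta_j)$, and

$$
\vartheta_j'=A'\cdot\frac{\delta_j}{\delta_j^2+(A-z_j)^2}.
$$

On $I_j'$ this equals $\pi/h_j$. The second factor equals $j\pi/h_j$ at the endpoints of $I_j'$ and is smaller outside $I_j'$. Hence $|\beta_j'|\le C/j^2$ on $\mathbf P$, and $B$ is $C^1$.

We choose the $\delta_j$ successively. Let $\Gamma_j\ge\Gamma_{j-1}\geq1$ be such that, for each $N\le N_j$, any data of modulus at most $1$ on $X_N$ are attained by the first input alone with norm at most $\Gamma_j$. These moments avoid all $I_l$ with $l\ge j$, so $\Gamma_j$ depends only on earlier choices. Outside $I_j$ we have $|A-z_j|\ge h_j/j$. We can therefore take $\delta_j$ so small that

$$
\beta_j\le2^{-j}N_j^{-2}/\Gamma_j\qquad\text{outside }I_j. \tag{4.2}
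$$

Now let $N_{j-1}<N\le N_j$ with $j$ large. Define

$$
q(z)=\prod_{2\le i<j}\big((z-z_i)^2+\delta_i^2\big),\qquad p=q\sum_{2\le i<j}r_i .
$$

These polynomials have degree at most $2j$ and are bounded by $2^j$ on $[0,1]$. Lemma 4.1, applied to $-p$ and $q$, gives an input with $\|u\|\le j^{Cj}$ and

$$
\mathcal Ru=W_{2j}(A)\,q(A)\sum_{l\ge j}\beta_l .
$$

For $|\theta-\theta_j|\le h_j/4$ we have $\beta_j\ge t_j/2$ and $|A-z_i|\ge j^{-3}$ for all $i<j$. Hence $\|\mathcal Ru\|_2\ge j^{-Cj}N_j^{-3/2}$.

By (4.2), $|\mathcal Ru|\le6N_j^{-2}/\Gamma_j$ on $X_N$. So a correction of norm at most $6N_j^{-2}$ moves $u$ into $Z_N$, and it changes $\|\mathcal Ru\|_2$ by $O(N_j^{-2})$. Since $j^{Cj}=N^{o(1)}$ and $N_j=N^{1+o(1)}$, the claim follows from (2.2). ∎

By (a), the $O(\varepsilon^{-2})$ moments required in [17, Theorem 3.2] can be replaced by $O(\varepsilon^{-1/2})$. By (b), the exponent $1/2$ cannot be lowered if all finer equidistant grids are to reach the accuracy as well.

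### 4.2 Analytic drift

Part (c) of Theorem 4.1 relies on a very flat drift. We now show that no algebraic lower bound can hold for all $N$ when the drift is analytic, and we identify the scale that takes its place.

Define the increasing function

$$
\sigma(x)=\log x\quad(0<x\le e),\qquad\sigma(x)=1+\sigma(\log x)\quad(x>e),
$$

a version of the generalized logarithm of [7]. For $a>0$ and $x\geq1$, put

$$
\exp_a(x)=\sigma^{-1}(\sigma(x)+a).
$$

Then $\exp_1=\exp$ and $\exp_a\circ\exp_b=\exp_{a+b}$. In particular, $\exp_{1/2}$ is a half-exponential function.

Since $\sigma'(x)\le1/x$, one has $\sigma(x+C)-\sigma(x)\to0$ as $x\to\infty$. Applying the recursion three times gives, for fixed $C\ge1$,

$$
\sigma(Cx),\quad \sigma(x^C),\quad \sigma\big(e^{(\log x)^C}\big)\quad\text{are all equal to}\quad\sigma(x)+o(1). \tag{4.3}
$$

It follows that every $\exp_a$ grows faster than all powers. It also follows that, for fixed $c>0$,

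$$
x\geq1,\quad \sigma(x)\le\sigma(y)-c,\quad y\to\infty\quad\Longrightarrow\quad x=y^{o(1)}. \tag{4.4}
$$

For the next two lemmas, let $(A,B)$ be uniformly ensemble controllable. Fix $\rho=1+\max_\theta\|A(\theta)\|$ and write $|h|_R=\max_{|z|\le R}|h(z)|$. If $h$ is holomorphic near $|z|\le\rho$, Cauchy's formula gives $\|h(A(\theta))\|\le\rho|h|_\rho$.

For $p\le m$ and inputs $u_1,\dots,u_p$ of norm at most $1$, consider the $m\times p$ matrix $(F_{u_1},\dots,F_{u_p})$. Let $\mathcal D(u_1,\dots,u_p)$ be the largest value of $|h|_\rho$ among its $p\times p$ minors $h$. All such minors satisfy $|h|_{9\rho}\le C_1$ with a fixed constant $C_1$.

**Lemma 4.2.** *Let all inputs below have norm at most $1$.*

*(a) If $u_1,\dots,u_m\in Z_N$, then $\mathcal D(u_1,\dots,u_m)\le C2^{-N/m}$.*

*(b) If $p<m$ and $h$ is a $p\times p$ minor for $u_1,\dots,u_p$, then for all $u$ and $\theta$,*

$$
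|h(A(\theta))\,\mathcal Ru(\theta)|\le C\Big(\mathcal D(u,u_1,\dots,u_p)+\sum_{i=1}^p|\mathcal Ru_i(\theta)|\Big).
$$

*Proof.* (a) Let $h$ be the determinant. The adjugate formula and (4.1) give $h(A(\theta))b_j(\theta)=0$ for all $j$ and all $\theta\in X_N$. Thus $h(\mathcal A)\mathcal B=0$, where $(\mathcal A,\mathcal B)$ is the parallel connection of the systems at the moments.

This pair is controllable because the range of $\mathcal R$ is dense in $C(\mathbf P,\mathbb R^n)$. Hence $h(\mathcal A)=0$, and the minimal polynomial $q$ of $\mathcal A$ divides $h$. Controllability also gives $m\deg q\ge n(N+1)$. The zeros of $q$ lie in $|z|\le\rho$. The maximum principle for $h/q$ therefore yields $|h|_\rho\le2^{-\deg q}|h|_{5\rho}$.

(b) Border the submatrix defining $h$ by the column $F_u$ and by row $j$. Expansion along the added row gives

$$
hF_{u,j}+\sum_{i=1}^ph_iF_{u_i,j}=g_j .
$$

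Here the $h_i$ are, up to sign, minors that do not depend on $j$. Each $g_j$ is zero or, up to sign, a minor of order $p+1$. Evaluate at $A(\theta)$, apply to $b_j(\theta)$, and sum over $j$. ∎

For $m=1$, part (a) and (4.1) already give $e_N\le C2^{-N}$. For several inputs we have to invert minors at suitable moments. This is the only place where analyticity is used.

**Lemma 4.3.** *Let $A$ be real-analytic on $\mathbf P$. There is $C_*\ge1$ with the following property. Let $h_1,\dots,h_t$ be minors as above, with $|h_i|_\rho\ge e^{-d_i}$ and $d_i\ge1$. Let $I\subset\mathbf P$ be a closed interval, and suppose that*

$$
\Lambda\ge\max\Big(2,\ |I|^{-1},\ \sum_id_i\Big),\qquad N\ge\Lambda^{C_*}.
$$

*Then there is $\theta\in I\cap X_N$ such that every $h_i(A(\theta))$ is invertible and*

$$
\|h_i(A(\theta))^{-1}\|\le\Lambda^{C_*d_i}.
$$

*Proof.* Fix $i$ and choose $|z_0|\le\rho$ with $|h_i(z_0)|\ge e^{-d_i}$. We have $|h_i|\le C_1$ on $|z-z_0|\le8\rho$. By Jensen's formula, $h_i$ has at most $Cd_i$ zeros in $|z-z_0|\le4\rho$.

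Write $h_i=q_ig_i$, where $q_i$ is the monic polynomial with these zeros. The maximum principle gives $|g_i|\le C_1$ on $|z-z_0|\le8\rho$. Also $|g_i(z_0)|\ge e^{-Cd_i}$. Harnack's inequality for $\log(C_1/|g_i|)$ then gives $|g_i|\ge e^{-Cd_i}$ on $|z|\le\rho$. Hence

$$
\|g_i(A(\theta))^{-1}\|\le e^{Cd_i}\qquad(\theta\in\mathbf P). \tag{4.5}
$$

It remains to keep the spectrum away from the zeros of the $q_i$. By the Hautus test for parallel connections, no $\zeta\in\mathbb C$ is an eigenvalue of $A(\theta)$ for $m+1$ different parameters. So the analytic function $\theta\mapsto\det(A(\theta)-\zeta)$ is never identically zero. Near each point $(\theta_0,\zeta_0)$, some $\theta$-derivative of its real or imaginary part, possibly of order zero, is therefore bounded away from zero.

The standard sublevel estimate, cf. [6], states that $|\varphi^{(r)}|\ge1$ on an interval, with $r\geq1$, implies $|\{|\varphi|\le\tau\}|\le C_r\tau^{1/r}$. By compactness there is $\kappa>0$ with

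$$
|\{\theta\in\mathbf P:\ |\det(A(\theta)-\zeta)|\le\tau\}|\le C\tau^\kappa\qquad(|\zeta|\le5\rho,\ 0<\tau\le1).
$$

The $q_i$ have at most $C\Lambda$ zeros in total, all in $|\zeta|\le5\rho$. Take $\tau=\Lambda^{-C_2}$ with $C_2$ large. Then the corresponding sublevel sets do not cover $I$. Choose a point of $I$ outside them, and a moment $\theta\in I\cap X_N$ within distance $1/N$ of it.

If $C_*$ is large, Lipschitz continuity gives $|\det(A(\theta)-\zeta)|\ge\tau/2$ for all these zeros $\zeta$. By Cramer's rule, $\|q_i(A(\theta))^{-1}\|\le(C/\tau)^{Cd_i}$. Combine this with (4.5) and enlarge $C_*$ if necessary. ∎

**Theorem 4.2.** *Let $m\ge2$.*

*(a) Let $(A,B)$ be uniformly ensemble controllable with $m$ inputs, with $A$ real-analytic and $B$ Lipschitz. If $0<a<1/(m-1)$, then*

$$
e_N\le\frac1{\exp_a(N)}
$$

*for infinitely many powers of two $N$.*

*(b) There is a uniformly ensemble controllable pair with $n=1$, $m$ inputs, $A(\theta)=\theta$ and $B\in C^\infty$ such that, for every $a>1/(m-1)$,*

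$$
e_N\ge\frac1{\exp_a(N)}
$$

*for all sufficiently large $N$.*

*Both statements also hold with $E_N$ in place of $e_N$.*

*Proof.* We have $e_N\to0$ and $e_N^2\le E_N\le Ce_N$. By (4.3) it suffices to treat $e_N$.

(a) Throughout this part, all grid sizes are powers of two. The sets $X_N$ then increase and the spaces $Z_N$ decrease. Put $\Phi=\exp_a$, and suppose that $e_N>1/\Phi(N)$ for all large $N$.

Choose $w_N\in Z_N$ with $\|w_N\|\le1$ and $\|\mathcal Rw_N\|_\infty\ge1/\Phi(N)$. The functions $\mathcal Rw_N$ are uniformly Lipschitz. So, for large $N$, there is a closed interval $I_N$ of length at least $\Phi(N)^{-2}$ with

$$
|\mathcal Rw_N|\ge\frac1{2\Phi(N)}\qquad\text{on }I_N. \tag{4.6}
$$

Let $N^+$ be the least power of two that is at least $\Phi(N)^{2C_*}$. By (4.3),

$$
\sigma(N^+)=\sigma(N)+a+o(1).
$$

*Step 1.* We show that $Z_N$ contains inputs $v_1,\dots,v_{m-1}$ of norm at most $1$ with

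$$
\mathcal D(v_1,\dots,v_{m-1})\ge\exp(-N^{o(1)}). \tag{4.7}
$$

Put $N_1=N$, $N_{i+1}=N_i^+$ and $v_i=w_{N_i}$. Let $\ell=\log N_m$. Then

$$
\sigma(\ell)=\sigma(N)+(m-1)a-1+o(1).
$$

Since $(m-1)a<1$, (4.4) gives $\ell=N^{o(1)}$. We prove by downward induction on $i$ that

$$
\mathcal D(v_i,\dots,v_{m-1})\ge\exp(-C\ell^{\,m-i}).
$$

For $i=m-1$ this follows from

$$
1/N_m\le\|\mathcal Rv_{m-1}\|_\infty\le C\mathcal D(v_{m-1}).
$$

Assume the bound for $i+1$. Then $v_{i+1},\dots,v_{m-1}$ have a minor $h$ with $|h|_\rho\ge e^{-d}$, where $d=C\ell^{\,m-i-1}\le N$. Apply Lemma 4.3 to $h$ and $I_{N_i}$, with $\Lambda=\Phi(N_i)^2$. We obtain $\theta\in I_{N_i}\cap X_{N_{i+1}}$ with

$$
\|h(A(\theta))^{-1}\|\le N_{i+1}^{\,d}\le e^{\ell d}.
$$

At this moment $\mathcal Rv_l(\theta)=0$ for all $l>i$. Lemma 4.2(b) and (4.6) now give

$$
\frac1{2\Phi(N_i)}\le Ce^{\ell d}\,\mathcal D(v_i,\dots,v_{m-1}).
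$$

Since $\Phi(N_i)\le e^\ell$, this completes the induction and proves (4.7).

*Step 2.* For each large $M$, apply Step 1 to $2M$. We obtain $m-1$ inputs in $Z_{2M}$ and a minor $h_M$ of them with

$$
|h_M|_\rho\ge e^{-d_M},\qquad1\le d_M=M^{o(1)}.
$$

Adjoin any $u\in Z_M$ with $\|u\|\le1$. All $m$ inputs lie in $Z_M$, so both parts of Lemma 4.2 apply. Taking the supremum over $u$, we get

$$
\mu_M(\theta)\le C\,\|h_M(A(\theta))^{-1}\|\,\big(2^{-M/m}+\mu_{2M}(\theta)\big) \tag{4.8}
$$

whenever the inverse exists.

Fix a large $N$, put $\Lambda=\Phi(N)^2$, and let $M$ run through $N,2N,\dots,N^+/2$. Then $\sum_Md_M\le(N^+)^{o(1)}\le\Lambda$. Lemma 4.3 gives a single point $\theta\in I_N\cap X_{N^+}$ with

$$
\|h_M(A(\theta))^{-1}\|\le\Lambda^{C_*d_M}\qquad\text{for all these }M.
$$

As $a<1$, (4.4) gives $\log\Phi(N)=N^{o(1)}$. Hence the factor in front of the bracket in (4.8) is at most $e^{\sqrt M}$. Iterating (4.8) and using $\mu_{N^+}(\theta)=0$, we find

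$$
\mu_N(\theta)\le\sum_Me^{4\sqrt M}\,2^{-M/m}\le2^{-N/(2m)}.
$$

But (4.6) gives $\mu_N(\theta)\ge1/(2\Phi(N))=\exp(-N^{o(1)})$. This contradiction proves (a).

(b) We construct $m-1$ entries of $B$ that take turns in agreeing with a polynomial of comparatively low degree at all moments.

Put $q=m-1$ and $N_j=\lceil\sigma^{-1}(j/q)\rceil$, so that $\sigma(N_j)=j/q+o(1)$. Choose $j_0\geq2$ so large that $N_{j+1}\ge N_j^2$ and $j+2\le\log N_j$ for all $j\ge j_0$.

Let $\beta_j$ be a real polynomial whose zeros are exactly the points of $\bigcup_{N\le N_j}X_N$, all simple, normalized by $\|\beta_j\|_\infty=N_j^{-j}$. Its degree is at most $N_j^2$. Markov's inequality gives

$$
\|\beta_j^{(r)}\|_\infty\le(2N_j^4)^rN_j^{-j},\qquad\|\beta_j\|_2\ge\tfrac14N_j^{-j-2}. \tag{4.9}
$$

Define

$$
A(\theta)=\theta,\qquad B=(1,\phi_1,\dots,\phi_q),\qquad \phi_i=\sum_{\substack{j\ge j_0\\ j\equiv i\ (\mathrm{mod}\ q)}}\beta_j .
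$$

By (4.9), $B$ is $C^\infty$.

Let $N_{j-1}<N\le N_j$ with $j$ large, and take $i\in\{1,\dots,q\}$ with $i\equiv j\pmod q$. Let $p$ be the sum of the terms of $\phi_i$ with index less than $j$. It has degree at most $d=N_{j-q}^2$, and $\|p\|_\infty\le1$. Apply Lemma 4.1 to $-p$ in the first input and to the constant $1$ in the input belonging to $\phi_i$. This gives

$$
\mathcal Ru=(\phi_i-p)W_d=(\beta_j+\beta_{j+q}+\cdots)W_d,\qquad\|u\|\le(2d)^{Cd}.
$$

Every summand vanishes on $X_N$, so $u\in Z_N$. The terms after $\beta_j$ have total sup norm at most $2N_j^{-2j-2}$. Therefore (4.9) and (2.2) give

$$
1/e_N\le C\,(2d)^{Cd}\,N_j^{\,j+2}.
$$

By (4.3), for large $j$,

$$
\sigma\big((2d)^{Cd}\big)\le1+\sigma(N_{j-q}^3)=\frac jq+o(1),\qquad
\sigma\big(N_j^{\,j+2}\big)\le\sigma\big(e^{(\log N_j)^2}\big)=\frac jq+o(1).
$$

A product of two numbers is at most the square of the larger one. Using (4.3) once more, and $N>N_{j-1}$, we conclude that

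$$
\sigma(1/e_N)\le\frac jq+o(1)\le\sigma(N)+\frac1{m-1}+o(1).
$$

This proves (b). ∎
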